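# The Price of a Rounded Corner: Error Exponents of Elastica and Length Regularization at Low SNR

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithms, how accurately elastica and length regularization recover a piecewise constant image with known gray levels and piecewise $C^2$ boundaries. The image has $n\times n$ pixels and strong Gaussian noise of standard deviation $\sigma$, with $n^{1/4}\le\sigma\le n^{1-c}$. Put $\varepsilon=\sigma/n$. On every two-valued image with a corner and no junctions, optimally tuned Euler elastica has squared error $\varepsilon^{16/13}$. The lower bound covers all deterministic weights, with one proviso: when the length weight is below $\varepsilon\log^4 n$, it concerns outputs of bounded length. For the $p$th power of curvature, $1<p<3$, the exponent is $8p/(7p-1)$. For length alone it is $8/7$, without the proviso, on every image with a corner or with a junction other than the symmetric Y. A slightly modified field of junctions attains $\varepsilon^{4/3}$, so rounding corners costs a power of the noise level.

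## 1. Introduction

A boundary seen through heavy noise is shaped as much by the regularizer as by the data. The standard regularizers are length and Euler's elastica, and both round corners. Verbin and Zickler [1] designed the field of junctions to avoid this, and observed that it extracts boundaries at noise levels where optimally tuned alternatives fail. They credited this partly to its regularization. Their theorem, however, concerns one noiseless patch with a known vertex.

This leaves open whether rounding is a real obstacle. The rounding disappears as the regularization weights decrease, so careful tuning might make it harmless.

We show that tuning cannot do this. Weights small enough to keep a corner sharp are too small to keep the adjoining contours straight. For Euler's elastica with curvature weight $\mu$, a heuristic calculation gives the two effects.

- Rounding a corner at radius $r$ costs $r^2$ in fidelity and $\mu/r$ in bending. The lost area is therefore $\mu^{2/3}$.
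- Noise conceals a bump of height $h$ and width $\varepsilon^2/h$. Such bumps cost $\mu(h^3/\varepsilon^4)^2$ per unit length, which is affordable up to $h=(\varepsilon^8/\mu)^{1/5}$.

The two errors balance at $\varepsilon^{16/13}$.

We prove this prediction for each fixed two-valued image with a corner and no junctions, even a square, and for outputs of bounded length. The restriction on length is unnecessary once the length weight exceeds the noise level by a logarithmic factor. Nothing is assumed about the topology of the output. This matters because a minimizer could try to draw a sharp corner with many thin, almost straight stripes, as an engraver would. Ruling this out requires a new inequality between bending energy and area error.

Section 3 defines the estimators and states the main results. Section 4 proves them. Section 5 shows that a field of junctions, with a small charge for non-uniform patches, has a strictly better exponent.

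## 2. Related Work

**Length and curvature regularization.** The length model is due to Mumford and Shah [2] and Chan and Vese [3]. Elastica was brought to vision by Mumford [4] and is used for segmentation in, for example, [5]. Corner rounding under total variation is well understood for deterministic data [6]. Bellettini, Dal Maso and Paolini [7] showed that sets with corners have infinite relaxed elastica energy. Our Lemma 3 gives the sharp rate of this divergence.

**Boundary estimation.** The minimax area error for $C^2$ boundaries is $\varepsilon^{4/3}$ [8, 9]. Wedgelets attain it up to logarithms [10], as do recent neural estimators that allow corners [11]. Section 5 adapts the penalized least squares argument of [10]. These works do not give the error of the length or elastica models.

**Lower bounds for particular methods.** Such bounds are known for linear and median filters [12]. For anisotropic total variation on the pixel grid, the theory in [13, 14] was recently extended by Zhang [15] to matching bounds, over all deterministic weights, on partitions into squares. Zhang controls noise by the geometric mean of two directional perimeters. Our inequality (7) is a continuum counterpart with a cruder logarithm. We know of no earlier matching bounds for elastica.

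**Interfaces in random media.** Graphs minimizing a Dirichlet energy in a random potential are studied in [16, 17, 18]. From this literature we take the idea of shifting the interface and the noise together. Pairing opposite shifts is a device from proofs of the Mermin–Wagner theorem [19], and our use of concentration follows Talagrand's growth argument [20]. Here these ideas must handle pixelated noise, nonlinear penalties and boundaries that are not graphs.

## 3. Regularized Boundaries

### 3.1 Images and Noise

Let $\mathbb T=\mathbb R^2/\mathbb Z^2$, and let $\mathcal C\subset\mathbb R$ be a known finite set of gray levels. The clean image is a function $f\colon\mathbb T\to\mathcal C$. Its boundary $\Gamma$ is a finite union of compact, simple, regular $C^2$ arcs. The arcs meet only at their endpoints, called vertices, and leave each vertex in distinct directions. The image is constant on each component of $\mathbb T\setminus\Gamma$ and jumps across each arc.

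A *corner* is a vertex of degree two whose angle is not $180^\circ$. A *junction* is a vertex of degree at least three. Every junction has a wedge smaller than $120^\circ$, except the symmetric Y.

Divide $\mathbb T$ into $n\times n$ pixels and let $\Pi$ denote averaging over pixels. We observe
$$I=\Pi f+\xi,$$
where $\xi$ takes independent $\mathcal N(0,\sigma^2)$ values on the pixels. With $\varepsilon=\sigma/n$, the variable $\langle\xi,g\rangle$ has variance $\varepsilon^2\|\Pi g\|^2\le\varepsilon^2\|g\|^2$. Unmarked norms are $L^2$ norms. We work in the low SNR regime
$$\varepsilon^{-4/3}\le n\le\varepsilon^{-b},\tag{1}$$
for a fixed $b$, and write $L=\log n$. Equivalently, $n^{1/4}\le\sigma\le n^{1-1/b}$.

### 3.2 Estimators

For $u\colon\mathbb T\to\mathcal C$ of bounded variation, let $J_u$ be its jump set, $\ell(u)$ the length of $J_u$, and $A(u)=\|u-f\|^2$ its error. We minimize
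$$\|u-I\|^2+P(u),\qquad P(u)=\lambda\,\ell(u)+\mu K(u),\qquad K(u)=\int_{J_u}|\kappa|^p\,ds,\tag{2}$$
in two settings.

**Elastica model.** Here $1<p<3$ and $|\mathcal C|=2$. The image $f$ has at least one corner and no junctions. The candidates are all $u$ whose jump set is a finite disjoint union of simple closed $W^{2,p}$ curves. Euler's elastica is the case $p=2$.

**Length model.** Here $\mu=0$ and $\mathcal C$ is arbitrary. The image $f$ has a corner or a junction other than the symmetric Y. The candidates are all $u\in BV(\mathbb T;\mathcal C)$.

A *minimizer* is any candidate within $\varepsilon^{4/3}$ of the infimum in (2), so minimizers always exist. The weights $\lambda,\mu\ge0$ are deterministic, but may be chosen with full knowledge of $f$, $\sigma$ and $n$.

Fix an arbitrary length bound $\Lambda$. Constants $c,C$, and those implicit in $\lesssim$, may depend on $f,\mathcal C,p,b,\Lambda$, but not on the weights. All statements assume that $\varepsilon$ is below a constant of this kind. "With high probability" means with probability at least $1-n^{-5}$.

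### 3.3 Error Exponents

Set
$$\gamma=\frac{8p}{7p-1}\ \text{ in the elastica model},\qquad \gamma=\frac87\ \text{ in the length model}.$$
In both cases $\gamma<4/3$.

**Theorem 1.** *The following hold in both models.*

*(a) Take $\lambda=\varepsilon^{\gamma/2}$ and, in the elastica model, $\mu=\lambda^{p+1}$. With high probability every minimizer has $\ell(u)\le C$ and $A(u)\le L^C\varepsilon^\gamma$.*

*(b) For any weights, with high probability every minimizer has $A(u)\ge L^{-C}\varepsilon^\gamma$. In the elastica model with $\lambda<\varepsilon L^4$, this is asserted only for minimizers with $\ell(u)\le\Lambda$.*

We also identify the error at every tuning. Define the rounding radius and the roughness by
$$r=\min\{1,\ \lambda+\mu^{1/(p+1)}\},\qquad 
F=\min\Big\{\varepsilon,\ \Big(\frac{\varepsilon^4}{\lambda}\Big)^{1/3},\ \Big(\frac{\varepsilon^{4p}}{\mu}\Big)^{1/(3p-1)}\Big\},$$
where division by zero gives $+\infty$.

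**Theorem 2.** *In both models and for any weights, with high probability every minimizer with $\ell(u)\le\Lambda$ satisfies*
$$L^{-C}(r^2+F)\le A(u)\le L^{C}(r^2+F).$$

If $r\le\varepsilon^{\gamma/2}$, substitution shows that each term defining $F$ is at least $\varepsilon^\gamma$. Thus, for all weights,
$$r^2+F\ge\varepsilon^\gamma.\tag{3}$$

## 4. Analysis

Since $\mathcal C$ is finite, $A(u)$ is comparable to $\|u-f\|_1$ and to the area of $\{u\ne f\}$. Write $N(u)=\langle\xi,u-f\rangle$ and
$$\mathcal E(u)=A(u)-2N(u)+P(u)-\lambda\ell(f).$$
We have $\|f-\Pi f\|_1\lesssim1/n\le\varepsilon^{4/3}$. Hence $\mathcal E$ equals the objective in (2) up to a term independent of $u$ and an error $O(\varepsilon^{4/3})$. Every minimizer therefore satisfies
$$\mathcal E(u)\le\inf\mathcal E+C\varepsilon^{4/3}.\tag{4}$$

We use slicing of $BV$ functions [21] and two standard Gaussian facts [20]. Suppose $\|g_\alpha\|\le v$ for all $\alpha$.

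- *Concentration.* For deterministic $b_\alpha$, a finite supremum $Z=\sup_\alpha(\langle\xi,g_\alpha\rangle+b_\alpha)$ satisfies $\mathbb P(|Z-\mathbb EZ|>t)\le2e^{-t^2/(2\varepsilon^2v^2)}$.
- *Dudley's bound.* If $H(t)$ is the logarithm of the $L^2$ covering number of $\{g_\alpha\}$ at radius $t$, then $\mathbb E\sup_\alpha|\langle\xi,g_\alpha\rangle|\lesssim\varepsilon\big(v+\int_0^v\sqrt{H(t)}\,dt\big)$.

We first bound how much noise a candidate can fit. We then treat rounding and roughness separately.

### 4.1 Noise Along a Boundary

A candidate that is close to $f$, and whose boundary is not much longer, must run almost parallel to $\Gamma$. This limits its correlation with the noise.

**Lemma 1.** *There is $C_0$ such that*
$$T(u):=\ell(u)-\ell(f)+C_0\sqrt{A(u)}\ \ge\ \sqrt{A(u)}$$
*for all $u\in BV(\mathbb T;\mathcal C)$. With probability at least $1-n^{-10}$, all such $u$ satisfy*
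$$|N(u)|\lesssim\varepsilon L^3\,(T^{1/4}+T+\varepsilon).\tag{5}$$

*Proof.* We may assume $A>0$. Parametrize each arc $e$ by arclength $s\in[0,l_e]$, with unit tangent $\mathbf t_e$ and normal $\mathbf n_e$. The map $X_e(s,t)=e(s)+t\,\mathbf n_e(s)$ is a $C^1$ chart on a fixed rectangle $[0,l_e]\times[-d_0,d_0]$.

Put $d=c\sqrt A$. Since the arcs meet at nonzero angles, we can choose $C'$ large and $c$ small so that the tubes
$$U_e^+=X_e\big([C'd,\,l_e-C'd]\times[-2d,2d]\big)$$
are disjoint and meet $\Gamma$ only in their own arcs. Let $U_e=X_e([2C'd,\,l_e-2C'd]\times[-d,d])$.

If $u$ has no jump on a fiber $\{s=\text{const}\}$ of $U_e$, it disagrees with $f$ on at least half of that fiber. Such values of $s$ have measure $O(A/d)$. Counting one jump on each remaining fiber gives
$$\int_{J_u\cap U_e}|\mathbf n_u\cdot\mathbf n_e|\,d\mathcal H^1\ge(1-Cd)(l_e-Cd-CA/d)\ge l_e-C\sqrt A,$$
where $\mathbf n_u$ is the normal to $J_u$. Summing over $e$ and taking $C_0$ large,
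$$\sqrt A+\mathcal H^1\Big(J_u\setminus\bigcup_eU_e\Big)+\sum_e\int_{J_u\cap U_e}\big(1-|\mathbf n_u\cdot\mathbf n_e|\big)\,d\mathcal H^1\le T.\tag{6}$$
This proves the first claim. Since $|\mathbf n_u\cdot\mathbf t_e|^2\le2(1-|\mathbf n_u\cdot\mathbf n_e|)$ and $\ell(u)\lesssim1+T$, Cauchy–Schwarz also gives
$$\int_{J_u\cap U_e}|\mathbf n_u\cdot\mathbf t_e|\,d\mathcal H^1\lesssim\sqrt{T(1+T)}.$$

Next let $\tilde\xi$ be either $\xi$ in Cartesian coordinates or, in one of the charts, $\xi\circ X_e$ times the Jacobian. Rescale its domain to the unit square. For a $BV$ function $g$ on this square, let $V_s$ and $V_t$ be the total masses of its two partial derivatives, each increased by $\|g\|_1$.

Expand $g$ in the tensor Haar basis down to resolution about $n^{-3}$. The basis functions with supports of size $2^{-j}\times2^{-k}$ have coefficients of total absolute value at most
$$C\min\{2^{(k-j)/2}V_s,\ 2^{(j-k)/2}V_t\}\le C\sqrt{V_sV_t}.$$
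This follows by integrating by parts in one variable, or by using $\|g\|_1$ when the factor in that variable is constant. There are $O(L^2)$ pairs $(j,k)$, and the remainder of the expansion has $L^1$ norm $O(n^{-3}(V_s+V_t))$.

With the stated probability, all these Haar coefficients of $\tilde\xi$ are $O(\varepsilon\sqrt L)$ and $\|\tilde\xi\|_\infty\lesssim\varepsilon n\sqrt L$. Then, for every $g$,
$$\Big|\int g\,\tilde\xi\Big|\lesssim\varepsilon L^3\Big(\sqrt{V_sV_t}+n^{-2}(V_s+V_t)\Big).\tag{7}$$

Choose cutoffs $\zeta_e$ equal to one on $U_e$, supported in $U_e^+$, with gradients $O(1/d)$. Write $u-f=g_0+\sum_eg_e$ with $g_e=\zeta_e(u-f)$. Differentiating a cutoff contributes variation $O(A/d)=O(T)$. The jumps of $u$ and $f$ outside $\bigcup_eU_e$ contribute $O(T)$ as well. Inside $U_e$, the image $f$ does not depend on $s$.

It follows that $g_e$ has $V_s\lesssim\sqrt{T(1+T)}$ and $V_t\lesssim1+T$ in its chart, while $g_0$ has $V_s,V_t\lesssim T$ in Cartesian coordinates. Applying (7) to each piece proves (5). ∎

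**Lemma 2.** *With probability at least $1-2n^{-10}$, every candidate satisfies the following.*

*(a) If $\lambda\ge\varepsilon L^4$, then $2|N|\le\frac14\lambda T+CQ$ with $Q=\varepsilon L^3$.*

*(b) If $\ell(u)\le\Lambda$, then $2|N|\le\frac14(A+\lambda T+\mu K+\mu)+CQ$ with $Q=L^6F+\varepsilon^{4/3}$.*

*Proof.* Part (a) is immediate from (5). For (b), it suffices to prove the bound with $F$ replaced by each of its three defining terms. Here $T\lesssim1$, so $|N|\lesssim\varepsilon L^3(T^{1/4}+\varepsilon)$. This handles the first term directly, and the second by Young's inequality.

The third term arises only in the elastica model. Let $K_1=\int_{J_u}|\kappa|\,ds$. We claim that
$$|N(u)|\lesssim\varepsilon L^3\big((A+\varepsilon^2)(1+K_1)\big)^{1/4}.\tag{8}$$
If the product in parentheses exceeds one, this follows from (5). Otherwise we use polygonal approximation, as in [22]. Fix dyadic numbers $a\ge\varepsilon^2$ and $k_0\ge1$ with $ak_0\le4$, and consider the candidates with $A\le a$, $1+K_1\le k_0$ and $\ell\le\Lambda$.

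Given $t\le\sqrt a$, put $k=\lceil2\sqrt{k_0}/t\rceil\ge k_0$. A closed curve on $\mathbb T$ has total curvature at least $2\pi$ or length at least one, so $J_u$ has $O(k_0)$ components. Cut them into $O(k)$ arcs, each of length at most $1/(10k)$ and total curvature at most $k_0/k$. Replace each arc by its chord, and round the endpoints to a grid of mesh $ct^2$.

Each arc and its rounded chord, joined at their ends, lie in a rectangle of area $O\big((1/k+t^2)(k_0/k^2+t^2)\big)$. These areas sum to $O(t^2)$. Exchanging the two gray levels on the enclosed regions, counted modulo two, thus changes $u$ by $O(t)$ in $L^2$. The resulting function is determined by the rounded chords up to a global exchange of gray levels. Hence
$$H(t)\lesssim\sqrt{k_0}\;t^{-1}\log(2+1/t).$$
Dudley's bound and concentration give $|N|\lesssim\varepsilon\sqrt L\,(ak_0)^{1/4}$ on this class, except with probability $n^{-11}$. A union bound over the $O(L^2)$ pairs $(a,k_0)$ proves (8).

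Finally, $1+K_1\lesssim(1+K)^{1/p}$ by Hölder's inequality. So (8) gives
$$|N|\lesssim\varepsilon L^3\mu^{-1/(4p)}\,(A+\varepsilon^2)^{1/4}\,(\mu+\mu K)^{1/(4p)}.$$
Young's inequality with exponents $4p/(3p-1)$, $4$ and $4p$ completes the proof. ∎

### 4.2 Energy Bounds

In either case of Lemma 2, with the corresponding $Q$,
$$\mathcal E(u)\ge\tfrac34(A+\lambda T+\mu K)-C_0\lambda\sqrt A-\mu-CQ.\tag{9}$$
In case (a) the term $-\mu$ can be omitted.

We compare this with a modification $u_\rho$ of $f$ at a scale $\rho\le\rho_0$, where $\rho_0$ is a small constant. In the elastica model, round every corner with a tangent circular arc of radius $\rho$. In the length model, round one corner, or take a wedge smaller than $120^\circ$ at a junction and replace the initial length $\rho$ of its two sides by the shortest tree joining their three endpoints.

After magnification by $1/\rho$, the arcs at a vertex converge to straight rays. Therefore
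$$A(u_\rho)\lesssim\rho^2,\qquad\ell(u_\rho)\le\ell(f)-c\rho,$$
and $K(u_\rho)\lesssim\rho^{1-p}$ in the elastica model. For each fixed $\rho$ we have $|N(u_\rho)|\lesssim\varepsilon\rho\sqrt L$, except with probability $n^{-10}$. Consequently
$$\inf\mathcal E\le C\rho^2-c\lambda\rho+C\mu\rho^{1-p}+C\varepsilon^2L.\tag{10}$$

Suppose $\lambda+\mu^{1/(p+1)}\le1$. Take $\rho=\rho_0\max\{r,\varepsilon\}$ and combine (4), (9) and (10). Using $C_0\lambda\sqrt A\le A/2+C\lambda^2$ and $\mu\le r^2$, we find that every minimizer covered by Lemma 2 satisfies
$$A+\lambda T+\mu K\lesssim r^2+Q.\tag{11}$$

We also obtain a bound on the length of every minimizer:
$$\lambda\ge\varepsilon L^4\quad\Longrightarrow\quad\ell(u)\lesssim1+r^2/\lambda.\tag{12}$$
When $\lambda+\mu^{1/(p+1)}\le1$, this follows from (11) with $Q=\varepsilon L^3$. Otherwise $r=1$. A constant image has $\mathcal E\le C$, so (9), without the term $-\mu$, gives $\lambda T\lesssim1+\lambda$. The constant in (12) does not involve $\Lambda$.

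### 4.3 Corners

The candidate $u_\rho$ has bending energy of order $A^{(1-p)/2}$. We now show that stripes cannot reduce this order unless their total length is at least of order $1/A$.

Near a corner, disjoint curves with little bending are almost parallel, so they cross one of the two arms. Drawing that arm accurately then takes many curves, and most of them must be very straight. These straight curves prevent their neighbors from turning to follow the arm.

**Lemma 3.** *In the elastica model there is $c>0$ such that every candidate with $(1+\ell(u))A(u)\le c$ satisfies*
$$K(u)\ge c\,A(u)^{(1-p)/2}.$$

*Proof.* Fix a corner, and let $4\alpha\in(0,\pi/2]$ be the angle between the tangent lines of its two arms. All angles below are between unoriented lines. Put $d=C_1\sqrt A$ with $C_1$ large. We choose small constants $\eta$, $\varrho$ and $\delta$, in that order, and may then assume that $d$ is as small as needed. Suppose for contradiction that
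$$K(u)\le\delta d^{1-p}.$$

*Straight points.* The *turning* of an arc is $\int|\kappa|\,ds$. Call $z\in J_u$ *$(\omega,l)$-straight* if the turning along length $l$ in each direction from $z$ is less than $\omega$. We only use $l\le1/10$ and small $\omega$, so these arcs are embedded and may be viewed in the plane.

By Hölder's inequality, an arc of length at most $l$ and turning $\omega$ has bending energy at least $\omega^pl^{1-p}$. If $\delta<\eta^{2p-1}$, every point of $J_u$ is therefore $(\eta,d/\eta)$-straight.

If $z$ is $(\omega,l)$-straight and $z'$ is $(\omega',l')$-straight, the angle between their tangents is at most
$$C\Big(\omega+\omega'+\frac{|z-z'|}{\min\{l,l'\}}\Big).\tag{13}$$
Indeed, if the angle were larger, the two points at arclength $\frac14\min\{l,l'\}$ from $z'$ would lie on opposite sides of the arc through $z$. The arcs would cross transversally, which is impossible in $J_u$.

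In particular, the points of $J_u$ within distance $O(d)$ of the corner have tangents within $O(\eta)$ of one line. That line makes an angle at least $2\alpha$ with one of the arms. We work with this arm from now on.

*The strip.* Put the corner at the origin, with the $x$-axis tangent to the arm. Near the origin the arm is a graph $y=g(x)$, $x\ge0$, with $|g'|\le\eta$. For $x_0=C_2d$ with $C_2$ depending only on $f$, and for small $\varrho\le\eta/10$, the strip
$$\Sigma=\{x_0\le x\le x_0+\varrho,\ |y-g(x)|\le d\}$$
meets $\Gamma$ only in this arm. Call a point of $J_u\cap\Sigma$ *flat* if its tangent makes an angle at most $\alpha$ with the $x$-axis. By the choice of arm, no flat point has $x\le x_0+d$.

For integers $j\ge0$ with $2^jd\le\varrho$, set
$$\omega_j=\eta\,2^{-j(3-p)/(2p-1)}+10\cdot2^jd,\qquad l_j=2^jd/\omega_j.$$
Then $\omega_j\le2\eta$ and $l_j\le1/10$. Because $p<3$, we also have $\sum_j\omega_j=O(\eta)$.

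*Claim.* Let $X\subset[x_0,x_0+\varrho]$ be an open interval of length $2^jd$ with no flat point over it. Then $\Sigma$ contains at least $c4^j$ points over $X$ that are $(\omega_j,l_j)$-straight and whose associated arcs are disjoint.

To prove this, put $w=2^{-j}d$ and consider the narrower strip $|y-g(x)|\le w$ over $X$. On a vertical fiber that misses $J_u$, the functions $u$ and $f$ disagree on length at least $w$. Such fibers have measure at most $CA/w\le|X|/2$, by the choice of $C_1$. So the narrower strip contains length at least $|X|/2$ of $J_u$.

Choose a maximal set of points of $J_u$ in this strip whose mutual distances along $J_u$ exceed $C_3w$. Points on different curves count as infinitely far apart. This set has at least $4^j/(4C_3)$ elements. From each element, follow its curve in both directions, stopping when the length reaches $l_j$ or the turning reaches $\omega_j$.

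These stopped arcs are disjoint. If two met, their centers would be joined by an arc of some length $l\le2l_j$ and turning at most $4\eta\le\alpha/2$. The centers are not flat, so this arc would make an angle at least $\alpha/2$ with the $x$-axis throughout. Both its ends lie in the narrower strip, which gives
$$l\sin(\alpha/2)\le2w+\eta l.$$
For $C_3$ large in terms of $\alpha$, this contradicts $l>C_3w$.

An arc stopped by its turning has bending energy at least
$$\omega_j^pl_j^{1-p}=\omega_j^{2p-1}(2^jd)^{1-p}\ge\eta^{2p-1}4^{-j}d^{1-p}.$$
There are at most $\delta\eta^{1-2p}4^j$ such arcs. For small $\delta$ this is at most half the total, and the claim follows.

*Conclusion.* Suppose $\Sigma$ has no flat point. The claim, with $\varrho/2<2^jd\le\varrho$, gives $\ell(u)\ge c4^jl_j\ge c\varrho^3/d^2$. This contradicts the smallness of $\ell(u)A(u)$.

So there is a flat point $z_*$ with least abscissa $x_*$. Choose $J\ge0$ with $2^Jd\le x_*-x_0<2^{J+1}d$. For $0\le j\le J$, the claim provides $(\omega_j,l_j)$-straight points $z_j$ over $(x_0,x_0+2^jd)$ and $z_j'$ over $(x_*-2^jd,x_*)$. Apply (13) along the chain
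$$z_0,\ z_1,\ \dots,\ z_J,\ z_J',\ \dots,\ z_0',\ z_*.$$
Neighbors at level $j$ are $O(2^jd)$ apart, so the total change of direction is $O(\eta+\sum_j\omega_j)=O(\eta)$. But the tangent at $z_0$ makes an angle at least $2\alpha-O(\eta)$ with the $x$-axis, and $z_*$ is flat. For small $\eta$ this is a contradiction. ∎

It follows that a minimizer pays the full rounding error whenever the regularizer dominates the noise.

**Lemma 4.** *Fix either case of Lemma 2 and suppose $Q\le2r^2/L$. With high probability, no minimizer covered by that case has both $A\le cr^2$ and $\ell A\le c$.*

*Proof.* Put $\rho=c_1r$. Suppose $A\le\delta^2\rho^2$ and that $\ell A$ is small enough for Lemma 3. Combining (4), (9) and (10), and using Lemma 3 if $\mu>0$, gives
$$(c-C_0\delta)\lambda\rho+(c\,\delta^{1-p}-C)\mu\rho^{1-p}\le C(\rho^2+Q).$$
Fix $\delta$ small, independently of $c_1$. For small $\varepsilon$ we have $Q\le\rho^2$, and so
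$$\lambda\rho+\mu\rho^{1-p}\le C'\rho^2,$$
with $C'$ independent of $c_1$. One of $\lambda$ and $\mu^{1/(p+1)}$ is at least $r/2=\rho/(2c_1)$. The left side is thus at least $\rho^2/(2c_1)$, a contradiction for small $c_1$. ∎

### 4.4 Roughness

When the weights are small, we exclude a very accurate minimizer by shearing it to fit the noise better. A general shear does not preserve the law of pixelated noise. We therefore shift most pixel columns by a whole number of pixels, and confine the transitions to narrow ramps.

Let $h$ be a multiple of $1/n$, let $m$ be a positive integer, and let $0\le q\le1/4$. Let $\chi\colon\mathbb R\to[0,1]$ vanish outside $(0,1)$ and equal one on $(q,1-q)$. For signs $\theta\in\{\pm1\}^m$ and an offset $z\in[0,1)$, define the periodic function
$$\varphi_{\theta,z}(x)=h\sum_{i=0}^{m-1}\theta_i\,\chi\big(m(x-z)-i\big),\qquad z\le x<z+1.$$
Put
$$u^{\theta,z}(x,y)=u\big(x,y-\varphi_{\theta,z}(x)\big),\qquad 
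D_z(u)=\max_\theta\big[P(u^{\theta,z})+P(u^{-\theta,z})-2P(u)\big].$$

**Lemma 5.** *There are constants $c_*,C_*>0$ with the following property. Let $L\varepsilon^{4/3}\le h\le\varepsilon$ and $m=\lceil C_*h/\varepsilon^2\rceil$. Let $\mathcal U$ be a deterministic set of candidates with $A\le c_*h$, whose shears are also candidates. Assume that*

*(i) $(2q+m/n)\,\mathbb E\sup_{\mathcal U}|N|\le h$, and*

*(ii) $\int_0^1D_z(u)\,dz\le h$ for every $u\in\mathcal U$.*

*Then, with probability at least $1-n^{-10}$, the set $\mathcal U$ contains no minimizer.*

*Proof.* Assume $\mathcal U$ is nonempty, and put $Z=\sup_{\mathcal U}(2N-P)$. Every $u\in\mathcal U$ has $\mathcal E(u)+\lambda\ell(f)\ge-Z$. By (4), it suffices to show that
$$\inf\mathcal E+\lambda\ell(f)\le-Z-h.\tag{14}$$
Replace $\mathcal U$ by a countable subset that is dense for the distance $\|u-v\|+|P(u)-P(v)|$. This does not change $Z$, and lets us choose measurably a $\tilde u\in\mathcal U$ attaining $Z$ to within $h$.

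*Choosing the offset.* Let $B_z$ be the union of the pixel columns that meet the abscissas $\{z+(i+t)/m: i\in\mathbb Z,\ |t|\le q\}$. Every column belongs to $B_z$ for the same fraction of offsets, and this fraction is at most $2q+m/n$. Averaging over $z$ and using (i) and (ii), we find a deterministic $z$ with
$$\mathbb E\big[D_z(\tilde u)+4\langle\xi,(\tilde u-f)1_{B_z}\rangle\big]\le5h.$$
Fix this $z$ and drop it from the notation.

*Half of the shears are cheap.* Define
$$Z_\theta=\sup_{u\in\mathcal U}\big[2\langle\xi,u^\theta-f^\theta\rangle-P(u^\theta)\big].$$
On each column outside $B$, the shear is a translation by a whole number of pixels. Translate $\xi$ accordingly on those columns, and use fresh independent noise on $B$. The resulting field has the law of $\xi$. Testing the supremum for this field with $\tilde u$ gives
$$\mathbb EZ_\theta\ge\mathbb E\big[2N(\tilde u)-2\langle\xi,(\tilde u-f)1_B\rangle-P(\tilde u^\theta)\big].$$
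Adding the same inequality for $-\theta$ yields $\mathbb EZ_\theta+\mathbb EZ_{-\theta}\ge2\mathbb EZ-7h$. Hence the deterministic set
$$\Theta=\{\theta:\mathbb EZ_\theta\ge\mathbb EZ-4h\}$$
contains at least one member of every pair $\pm\theta$.

Shears preserve area, so $\|u^\theta-f^\theta\|^2\le c_*h$ on $\mathcal U$. By concentration, each of $Z$ and $Z_\theta$ is within $4\varepsilon\sqrt{c_*hm}$ of its mean, except with probability $2e^{-2m}$. A union bound shows that, except with probability $e^{-m}$,
$$Z_\theta\ge Z-4h-8\varepsilon\sqrt{c_*hm}\qquad\text{for all }\theta\in\Theta.\tag{15}$$

*Some cheap shear fits the noise.* Let $f^\pm$ be the shears of $f$ with all signs equal to $\pm1$. Then
$$\langle\xi,f^\theta-f\rangle=S+\sum_i\theta_iY_i,$$
where $S=\langle\xi,\frac12(f^++f^-)-f\rangle$ and $Y_i$ is the integral of $\frac12\xi(f^+-f^-)$ over the $i$th vertical band of width $1/m$. Every $f^\theta$ equals $f$ outside the $h$-neighborhood of $\Gamma$. So $S$ and each sum $\sum_i\theta_iY_i$ have variance $O(\varepsilon^2h)$.

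After exchanging the axes if necessary, an interior piece of some arc of $\Gamma$ is a graph of bounded slope over the $x$-axis. It crosses at least $cm$ bands. In each of them, $f^+-f^-$ is a nonzero constant on a strip of height $2h$ and width at least $1/(2m)$. Since $nh$ and $n/m$ tend to infinity, whole pixels fill most of this strip. Thus $\operatorname{Var}Y_i\ge c\varepsilon^2h/m$ for these bands, and $\mathbb E\sum_i|Y_i|\ge c\varepsilon\sqrt{hm}$.

The maxima of $\sum_i\theta_iY_i$ over $\Theta$ and over $-\Theta$ have the same law and standard deviation $O(\varepsilon\sqrt h)$. The larger of the two is $\sum_i|Y_i|$. Each therefore has mean at least $c\varepsilon\sqrt{hm}-C\varepsilon\sqrt h$. By concentration, except with probability $Ce^{-cm}$, some $\theta\in\Theta$ satisfies
$$\langle\xi,f^\theta-f\rangle\ge c_2\,\varepsilon\sqrt{hm},\tag{16}$$
where $c_2$ is independent of $c_*$ and $C_*$.

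For $u\in\mathcal U$ we have $A(u^\theta)\lesssim h$. With $\theta$ as in (16), inequality (15) gives
$$\inf\mathcal E+\lambda\ell(f)\le Ch-2\langle\xi,f^\theta-f\rangle-Z_\theta
\le-Z+(C+4)h-(2c_2-8\sqrt{c_*})\,\varepsilon\sqrt{hm}.$$
Choose $8\sqrt{c_*}\le c_2$. Since $\varepsilon\sqrt{hm}\ge\sqrt{C_*}\,h$, a large $C_*$ gives (14). The failure probability is below $n^{-10}$ because $m\ge\varepsilon^{-2/3}$. ∎

### 4.5 Combining the Estimates

*Proof of Theorem 2.* The upper bound follows from (11) and (3) when $r<1$, and is trivial when $r=1$.

For the lower bound, first suppose $r^2\ge L^7F$. By (3), $Q=L^6F+\varepsilon^{4/3}\le2r^2/L$. Since $\ell\le\Lambda$, Lemma 4 gives $A\ge cr^2$.

Now suppose $r^2<L^7F$. Then $r<1$, and $F\ge\varepsilon^\gamma/(2L^7)$ by (3). Put $G=L^9F$ and $\eta=L^{-C_4}$, with $C_4$ to be chosen. Let $h$ be $\eta F$ rounded down to a multiple of $1/n$. Because $\gamma<4/3$, we have $h\asymp\eta F$ and $L\varepsilon^{4/3}\le h\le\varepsilon$. Let
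$$\mathcal U=\{u:\ A\le c_*h,\ \ \ell\le\Lambda,\ \ \lambda T+\mu K\le L^8F\}.$$
By (11), this set contains every minimizer with $\ell\le\Lambda$ and $A\le c_*h$. We verify the hypotheses of Lemma 5 with $q=h/(4G)$.

On the event of Lemma 2 we have $\sup_{\mathcal U}|N|\le L^8F$. Off that event we use $|N|\lesssim\|\xi\|_\infty$, which contributes $O(n^{-3})$ to the expectation. Thus $\mathbb E\sup_{\mathcal U}|N|\le G$. Also $mG/n\lesssim hL^9\varepsilon^{1/3}$, so (i) holds.

Take $\chi$ smooth, with $|\chi'|\lesssim1/q$ and $|\chi''|\lesssim1/q^2$. Put $\zeta=\eta L^{18}$, which is small. The quantities $s_1=\|\varphi'\|_\infty$ and $s_2=\|\varphi''\|_\infty$ satisfy
$$s_1\lesssim\frac{hm}{q}\lesssim\zeta\,\frac{F^2}{\varepsilon^2},\qquad 
s_2\lesssim\frac{hm^2}{q^2}\lesssim\zeta\,\frac{F^3}{\varepsilon^4}.$$
The three terms in the definition of $F$ give, respectively,
$$s_1\lesssim\zeta,\qquad\lambda s_1^2\lesssim\zeta^2F,\qquad\mu s_2^p\lesssim\zeta^pF.\tag{17}$$

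At a boundary point with unit tangent $(t_1,t_2)$, the two opposite shears multiply arclength by
$$v_\pm=\big(1\pm2\varphi't_1t_2+\varphi'^2t_1^2\big)^{1/2}.$$
They replace $|\kappa|^p\,ds$ by $|\kappa\pm\varphi''t_1^3|^p\,v_\pm^{1-3p}\,ds$. The terms of $v_\pm$ that are linear in $\varphi'$ have opposite signs. So the second difference of the length element is $O(s_1^2)$, and that of the bending integrand is at most
$$C\big(s_1^2\bar\kappa^p+s_1s_2\bar\kappa^{p-1}+s_2^\beta\bar\kappa^{p-\beta}\big),\qquad\bar\kappa=|\kappa|+s_2,\quad\beta=\min\{p,2\}.$$
Here we used $|\kappa+a|^p+|\kappa-a|^p-2|\kappa|^p\lesssim|a|^\beta(|\kappa|+|a|)^{p-\beta}$. In the length model the bending terms are absent and we set $\beta=2$.

On $\mathcal U$ we have $\mu\int\bar\kappa^p\,ds\lesssim G$. Hölder's inequality and (17) now give
$$D_z(u)\lesssim\zeta^\beta G=\eta^\beta L^{18\beta+9}F.$$
Since $\beta>1$, a large $C_4$ makes $D_z(u)\le h$. This is (ii). Lemma 5 yields $A>c_*h\ge L^{-C}(r^2+F)$. ∎

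*Proof of Theorem 1.* For the weights in (a), inequality (12) bounds the length by a constant. Since $r^2+F\lesssim\varepsilon^\gamma$, inequality (11) then gives the error bound.

For (b), Theorem 2 and (3) cover every minimizer of bounded length. By (12), this includes all minimizers when $\lambda\ge\varepsilon L^4$ and $r^2\le\lambda$. Two cases remain.

Suppose $\varepsilon L^4\le\lambda<r^2$. Lemma 4 applies with $Q=\varepsilon L^3$, and (12) gives $\ell\lesssim1/\lambda$. A minimizer with $A\le c'\lambda$, for small $c'$, would have both $A\le cr^2$ and $\ell A\le c$. Hence $A\ge c'\lambda\ge\varepsilon$.

Finally, consider the length model with $\lambda<\varepsilon L^4$. Apply Lemma 5 with $q=0$, $\chi=1_{(0,1)}$ and $h\asymp\varepsilon L^{-5}$. Let $\mathcal U$ consist of all candidates with $A\le c_*h$, whatever their length. Then
$$\frac mn\,\mathbb E\sup_{\mathcal U}|N|\lesssim\frac mn\,h\,\mathbb E\|\xi\|_\infty\lesssim m\varepsilon\sqrt L\,h=o(h),$$
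which gives (i).

The shear now translates each band rigidly, so it adds boundary only along the $m$ cuts $x_i=z+i/m$. For almost every $z$, the length added at $x_i$ is at most the measure of $\{y:u(x_i,y+h)\ne u(x_i,y-h)\}$. Therefore
$$\int_0^1D_z(u)\,dz\lesssim\lambda m\,(A+h)\lesssim h/L,$$
which gives (ii). Every minimizer thus has $A\gtrsim\varepsilon L^{-5}\ge\varepsilon^{8/7}$. ∎

## 5. Comparison with a Field of Junctions

We now allow any image from Section 3.1. Let $1/R$ and $k\le n$ be positive integers. Cover $\mathbb T$ by $R\times R$ patches $\Omega_i$ with stride $R/k$, so that almost every point lies in $k^2$ patches.

As in [1], patch $i$ carries an $M$-junction: $M$ rays, possibly coincident, from a vertex that may lie outside the patch. Assigning gray levels to its wedges gives a function $u_i\colon\Omega_i\to\mathcal C$. Its boundary map is $B_i(x)=\psi(d_i(x)/R)$, where $d_i$ is the distance to the rays and $\psi$ is a continuous profile vanishing on $[1,\infty)$. Let $\hat u$ and $\hat B$ be the pointwise averages over patches. The objective is
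$$\sum_i\Big(\|u_i-I\|_{\Omega_i}^2+\lambda_B\|B_i-\hat B\|_{\Omega_i}^2+\lambda_C\|u_i-\hat u\|_{\Omega_i}^2+\tau\,1\{u_i\text{ is not constant}\}\Big).\tag{18}$$
This differs from the objective of [1] in three ways. The gray levels are known, as they were in (2). The boundary profile has compact support. Non-uniform patches pay a charge $\tau$, which stops uniform regions from fitting noise.

**Theorem 3.** *Fix $M$ at least as large as every vertex degree of $f$. Let $\tau=C_\tau\varepsilon^2L$ with $C_\tau$ a sufficiently large constant, and let $\lambda_B,\lambda_C\ge0$ be arbitrary. If $R\asymp\tau^{1/3}$, then with high probability every field within $k^2\tau$ of the infimum of (18) satisfies*
$$\|\hat u-f\|^2\lesssim\varepsilon^{4/3}L^{2/3}.$$
*If instead $\Gamma$ is polygonal and $R$ is a sufficiently small constant, the bound is $\|\hat u-f\|^2\lesssim\varepsilon^2L+1/n$.*

*Proof.* We first construct an exactly consistent field. Divide each arc of $\Gamma$ into pieces of length between $C_5R$ and $2C_5R$, and replace them by chords. The resulting image $f_R$ has $\|f_R-f\|_1\lesssim R^2$, and $f_R=f$ if $\Gamma$ is polygonal. For large $C_5$ and small $R$, chords without a common endpoint are at least $5R$ apart, and no three chords form a triangle.

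Let $\Omega_i^+$ be the concentric square of side $3R$. If no chord meets it, use a uniform junction whose rays miss it. Otherwise the chords meeting it have a common endpoint $v$, and it contains no other vertex. Extend these chords to rays from $v$. If some chord at $v$ misses $\Omega_i^+$, add one ray pointing away from the square, so that the two outer regions can be colored independently.

This junction has at most $M$ rays, and it reproduces $f_R$ and its boundary on $\Omega_i^+$. Call its restriction to the patch $f_i$. For the field $(f_i)$, both consistency terms in (18) vanish, and $O(k^2/R)$ patches are non-uniform.

Each wedge is an intersection or union of two half-planes. So the junctions on a patch have an $L^1$ net of radius $n^{-4}$ and size $n^{O(M)}$. Take a Gaussian union bound over these nets and over all patches, and use $\|\xi\|_\infty\lesssim\varepsilon n\sqrt L$ for the net error. With high probability,
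$$2\langle\xi,u_i-f_i\rangle_{\Omega_i}\le\tfrac14\|u_i-f_i\|_{\Omega_i}^2+\tau\tag{19}$$
for every patch and every junction $u_i$.

Compare a near-optimal field with $(f_i)$, and discard its nonnegative consistency terms. If $u_i$ is non-uniform, its charge cancels the $\tau$ in (19). If $u_i$ and $f_i$ are both uniform, then either they are equal and contribute nothing, or $\|u_i-f_i\|_{\Omega_i}^2\ge cR^2\ge4\tau$. Each patch where $f_i$ is non-uniform contributes at most $2\tau$. Therefore
$$\frac12\sum_i\|u_i-f_i\|_{\Omega_i}^2\lesssim k^2\big(\|\Pi f-f_R\|_1+\tau/R\big).$$
By Jensen's inequality, $\|\hat u-f_R\|^2\le k^{-2}\sum_i\|u_i-f_i\|_{\Omega_i}^2$. Hence
$$\|\hat u-f\|^2\lesssim\|f_R-f\|_1+1/n+\tau/R,$$
which gives both claims. ∎

The exponents have a simple reading when noise variance is inversely proportional to exposure time. Under the hypotheses of Theorems 1 and 3, and up to logarithms, reaching error $\delta$ takes exposure $\delta^{-7/4}$ with length and $\delta^{-13/8}$ with Euler's elastica. With (18), exposure $\delta^{-3/2}$ suffices.

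## 6. Limitations

The results concern global near-minimizers with known gray levels and deterministic weights. They do not establish convergence of the algorithm in [1] or of any elastica solver. The logarithmic factors are not optimized.

For elastica with $\lambda<\varepsilon L^4$, we have not excluded minimizers that combine a smaller area error with diverging boundary length. The boundary of such an output would be arbitrarily longer than the true one. We also do not treat $p\ge3$, or length regularization of images that have no corners and only symmetric Y junctions.

Finally, the condition $p>1$ matters. The proof of Theorem 1(a) applies unchanged at $p=1$ and gives the exponent $4/3$. The gap below $4/3$ therefore does not extend to the $\ell_1$-elastica used as a baseline in [1].
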